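# Scheduling in Wireless Networks under Arbitrary Interference: The Tradeoff Between Memory and Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a scheduler must store in order to exploit fading when interference has no structure. We consider $n$ single-hop links that are on or off independently of one another. The sets of links that can transmit together form an arbitrary family closed under taking subsets, so describing the network may take exponentially many bits. For every integer $1\le r\le\log_2 n$, we prove that a table of $O(n^{r+2})$ bits supports any given point of the capacity region scaled down by $O(n^{4/r}\log^{11}n)$. The table is computed offline from the network and the target rates, with no claim of efficiency. The state process need only satisfy the Strong Law of Large Numbers (SLLN). Conversely, for large $n$, schedulers with $n^r$ bits lose a factor $\Omega(n^{1/(6r+9)})$ on some network. Thus the memory needed for a polylogarithmic worst-case loss is $n^{\Theta(\log n/\log\log n)}$. If links may be correlated, a polynomial loss persists even with $2^{n^{\Omega(1)}}$ bits.

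## I. Introduction

A network of $n$ links that switch on and off has $2^n$ states. Li and Negi [1] use this example to argue against estimating the state distribution and solving a static problem. Their greedy primal-dual algorithm, like the max-weight algorithm [2], can work from queue lengths instead, and it needs only an SLLN for the network processes.

A second exponential object remains. In the general model of [1], each state comes with an arbitrary list of resource allocation modes, which the scheduler searches in every slot. Without fading, this list can be discarded, since every achievable rate vector is a mixture of $n+1$ schedules. With fading, a schedule is useful only if its links are on, and a short list of stored schedules may miss nearly every opportunity. It is therefore unclear whether opportunistic scheduling under general interference has any compact implementation.

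We show that it does, for on/off links with independent states. Whatever the interference constraints are, the scheduler can replace them by a few hypergraphs with edges of size at most $r+1$. This costs a factor $O(n^{4/r}\log^{11}n)$ in throughput, even if the minimal infeasible sets are very large (Theorem 1). A converse (Theorem 2) shows that the tradeoff has the right form:

- For fixed $r$, the best worst-case loss with $n^r$ bits is $n^{\Theta(1/r)}$. In particular, every loss $n^{\delta}$ with $\delta>0$ is attainable for large $n$ with polynomial memory and polynomial work per slot.
- A polylogarithmic loss is attainable with $n^{O(\log n/\log\log n)}$ bits, and not with $n^{o(\log n/\log\log n)}$ bits.
- Independence of the links cannot be dropped.

These are statements about throughput and the existence of tables. We do not bound the delay or the time needed to find a table.

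Earlier reductions in complexity use structure that is absent here. The randomized algorithm of Tassiulas [3] treats static channels. Guarantees for simple schedulers under fading depend on the speed of the channels or on the conflict graph [4]–[6]. Halldórsson and Tonoyan [7] replace an interference hypergraph by a graph, but they rely on the geometry of the SINR model. Rubinstein [8] obtains polylogarithmic guarantees for online selection under arbitrary down-closed constraints, with an algorithm that has access to the whole family.

The closest mathematical results are the theorem of Park and Pham [9] and the container theorems [10]–[12]. The former covers the infeasible sets by a sparse family when a random set is feasible with constant probability. In our problem that probability can be exponentially small. Container theorems handle this regime, but their losses grow polynomially or faster with the size of the forbidden sets. Our loss does not depend on that size.

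The proof uses the pinning argument of [13], [14], spread restrictions as in [15], and a form of the hypercontractive inequality of [16]. Its central object is a distribution on feasible sets that is insensitive to conditioning once it has been thinned. This is related in spirit to Austin's decomposition into concentrated measures [17] and to entropic independence [18]. The versions of these tools that we need are proved in full.

Section II gives the model, and Section III constructs the scheduler. Section IV proves its guarantee, Section V proves the converse, and Section VI concludes.

## II. Network Model and Problem Formulation

### A. Queueing Network

The links are $1,\dots,n$, with $n\ge2$. Interference is specified by a family $\mathcal F$ of *feasible* sets of links. We assume only that $\mathcal F$ contains all singletons and is closed under taking subsets.

In each slot the scheduler observes the set $S$ of links that are on and activates a set $Y\subseteq S$. If $Y\in\mathcal F$, each link of $Y$ is offered one unit of service. Otherwise the slot is lost. Links with empty queues send dummy packets.

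We assume that, with probability 1 (w.p.1), the arrivals have a limiting rate vector $a$ and the empirical distribution of $S$ converges to a law $\pi$. Except in Theorem 2(2), $\pi$ is the product law in which link $v$ is on with probability $p_v$. No independence over time is required.

The capacity region $\Lambda$ consists of the vectors $a\ge0$ for which some randomized choice of a feasible $Y\subseteq S$ has $\Pr(v\in Y)\ge a_v$ for all $v$, where $S\sim\pi$. A scheduler *supports* $a$ if every queue is $o(t)$ w.p.1. This holds whenever the offered service rates converge to a vector that is at least $a$.

### B. Compression Problem

A *$B$-bit scheduler* is a list of at most $2^B$ randomized maps $S\mapsto Y\subseteq S$. The list depends only on $n$ and $B$. The index of the map in use is called the *table*. It may depend arbitrarily on $\mathcal F$, $\pi$, $a$ and past slots, but not on the current state. Thus only the information brought into a slot is restricted.

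The scheduler has *loss at most $L$* on a network if it can support every $a\in\Lambda/L$ for all processes as above. Our construction uses one table for all slots. The converse allows the table to be rewritten in every slot.

We use the following notation. For a vector $y\ge0$, let $|y|=\sum_v y_v$ and $y^T=\prod_{v\in T}y_v$. The *thinning* $X_t$ of a set $X$ keeps each element independently with probability $t$. If $X\sim\nu$, then:

- $\nu_t$ is the law of $X_t$;
- $\nu[T]=\Pr(T\subseteq X)$;
- $\nu^T$ is the law of $X\setminus T$ given $T\subseteq X$.

We write $T+v$ and $T-v$ for adding and removing an element. Relative entropy $D$ and entropy $H$ are in nats. All implied constants are absolute.

## III. Scheduling Algorithm

We first consider total throughput, that is, equal link weights. General weights are restored in Section IV-D. Fix an integer $1\le r\le\log_2n$ and put

$$
\epsilon=\frac1{10r},\qquad s=\frac{\epsilon^2}{40r\ln n},\qquad \kappa=\frac{s\epsilon^3}{4r},\qquad \beta=(2n^2)^{1/r},\qquad q=\ln(2n^2),
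$$

$$
\eta=\min\Big\{\frac{\kappa}{100},\ \frac{s}{300(7\beta+2+4q)^2}\Big\}.
$$

Then $1/\eta=O(n^{4/r}\log^8n)$.

### A. Transformed Problem

Fix a set $V$ of links, and let $m$ be the expected size of a largest feasible subset of $S\cap V$. We first pass to a product law under which feasibility is not too unlikely.

**Lemma 1.** *If $m\ge10\ln n$, there is a vector $y$ supported on $V$, with $0\le y_v\le\min(p_v,1/2)$ and $|y|\ge m/(300\ln^2n)$, such that the product law $P$ with marginals $y$ satisfies*
$$P(\mathcal F)\ge e^{-|y|/32}.$$

*Proof.* Let $Z(t)=\sum_I t^{|I|}p^I$, summed over feasible $I\subseteq V$, and let $X=I$ with probability $p^I/Z(1)$. Since $\mathcal F$ is closed under subsets, the probability of $v\in X$, given any other coordinates, is at most $p_v/(1+p_v)$.

The number $Z(1)$ is the expected number of feasible subsets of $S\cap V$, so $Z(1)\ge2^m$. Also $Z(1/n)\le e$. With $m'=\mathbb E|X|$, Jensen's inequality gives $n^{-m'}\le Z(1/n)/Z(1)$. Hence $m'\ge m/(2\ln n)\ge5$. Writing $\xi_v=1_{\{v\in X\}}$, we obtain
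$$\sum_vH(\xi_v)\le m'\ln(en/m')\le m'\ln n.$$

Assign the links independently and uniformly to blocks $V_1,\dots,V_N$, where $N=\lceil64\ln n\rceil$. Condition on the coordinates in the blocks before $j$. Let $y^{(j)}$ be the conditional marginals on $V_j$. Let $D_j$ be the divergence of the conditional law of $X\cap V_j$ from the product of these marginals. For a fixed partition, the chain rule gives
$$\mathbb ED_j\le\sum_{v\in V_j}\Big(H(\xi_v\mid\xi_{V_{<j}\setminus\{v\}})-H(\xi_v\mid\xi_{V_{\le j}\setminus\{v\}})\Big).$$
The summand does not depend on which block contains $v$. Averaging over partitions and telescoping in $j$ therefore gives
$$\sum_j\mathbb ED_j\le \frac{m'\ln n}{N}\le \frac{m'}{64}.$$

Since $\sum_j\mathbb E|y^{(j)}|=m'$, some outcome has $|y^{(j)}|-32D_j\ge m'/(2N)$. Take $y=y^{(j)}$. The conditional law is supported on $\mathcal F$, so $-\ln P(\mathcal F)\le D_j\le|y|/32$. ∎

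Discard the links with $y_v=0$. It is not enough to condition $P$ on $\mathcal F$, because the result may be a mixture of many incompatible ways of being feasible. We select among them by rewarding structure that survives thinning:

$$\textsf{ENT:}\qquad \min_{\nu:\ \nu(\mathcal F)=1}\ \Phi(\nu)=D(\nu\|P)-\frac1{2s}D(\nu_s\|P_s).$$

Let $\mu$ be a minimizer, which exists by compactness.

**Lemma 2.** *The law $\mu$ has the following properties:*

1. *$D(\mu\|P)\le|y|/16$.*
2. *$D(\nu_s\|\mu_s)\le2sD(\nu\|\mu)$ for every $\nu$ supported on the support of $\mu$.*
3. *$\mu(X+v)\le\frac{y_v}{1-y_v}\mu(X)$ whenever $v\notin X$.*

*Proof.* For 1), write $X_s=X\cap R$, where $R$ contains each link independently with probability $s$. By the chain rule and convexity, the divergence of the marginals on $R$ is at most the sum over $v\in R$ of the chain-rule terms of $D(\nu\|P)$. Averaging over $R$ and applying data processing gives $D(\nu_s\|P_s)\le sD(\nu\|P)$. Thus
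$$\tfrac12D(\mu\|P)\le\Phi(\mu)\le\Phi(P(\cdot\mid\mathcal F))\le|y|/32.$$

For 2), let $\rho=\mu/P$ and $\rho_s=\mu_s/P_s$. The support $\Delta$ of $\mu_s$ is closed under subsets, contains the support of $\mu$, and lies in $\mathcal F$. Define a law on $\Delta$ by
$$\mu^*(X)=\frac{P(X)}{Z^*}\exp\Big(\frac1{2s}\mathbb E[\ln\rho_s(X_s)\mid X]\Big),\tag{1}$$
where $Z^*$ is the normalizing constant. Every law $\nu$ on $\Delta$ satisfies
$$\Phi(\nu)=D(\nu\|\mu^*)-\ln Z^*-\frac1{2s}D(\nu_s\|\mu_s).$$
So $\Phi(\mu)\le\Phi(\mu^*)$ forces $\mu=\mu^*$. The inequality $\Phi(\nu)\ge\Phi(\mu)$ is then exactly 2).

For 3), let $M\ge1$ be the least number with $\rho(X+v)\le M\rho(X)$ for all $X$ and $v$. It is finite because $\mu$ has support $\Delta$. We have $\rho_s(W)=\mathbb E\rho(W\cup X')$, where $X'$ has independent coordinates with marginals $(1-s)y_v/(1-sy_v)$. Hence $\rho_s(W+v)\le M\rho_s(W)$.

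An added link survives thinning with probability $s$, so (1) gives $\rho(X+v)\le M^{1/2}\rho(X)$. Therefore $M=1$, which is 3). ∎

### B. Algorithm Description

For $1\le j\le r+1$, let $\theta_j=\frac12(1-5\epsilon)^{j-1}$, and note that $\theta_j\ge1/4$. Call a set $U$ with $1\le|U|\le r+1$ *bad* if some $v\in U$ satisfies
$$\mu[U]<\theta_{|U|}\,y_v\,\mu[U-v].\tag{2}$$
Let $\mathcal G$ be the hypergraph of inclusion-minimal bad sets. A set of any size is *good* if it contains no edge of $\mathcal G$. By induction,
$$\mu[T]\ge(y/4)^T\quad\text{for every good }T\text{ with }|T|\le r+1.\tag{3}$$
An edge of $\mathcal G$ need not be infeasible. It is a small pattern that $\mu$ tends to avoid.

> **Algorithm 1** (one slot, with parameters $x\in[0,1]^n$, $c\in[0,1]$ and $\mathcal G$)
>
> **Step 1.** Each link $v\in S$ becomes a candidate with probability $x_v$.
>
> **Step 2.** A candidate withdraws if it belongs to an edge of $\mathcal G$ all of whose members became candidates in Step 1.
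>
> **Step 3.** Each remaining candidate transmits with probability $c$.

All coins are independent. We call any instance of Algorithm 1 with edges of size at most $r+1$ a *rule*. Until Section IV-D we use the hypergraph just defined, with $c=1/25$ and $x_v=\eta y_v/p_v$. Discarded links have $x_v=0$.

## IV. Performance Proof

Two things must be shown. Many candidates must survive Step 2, and the survivors must be feasible with high probability even though $\mathcal F$ is never consulted. Both rest on one consequence of Lemma 2.

### A. Tame Laws

Call a law $\nu$ *tame* if $\nu\le n^{10r}\mu$ pointwise. By Lemma 2(2) and Pinsker's inequality, a tame law satisfies
$$d_{\rm TV}(\nu_s,\mu_s)\le\sqrt{10rs\ln n}=\epsilon/2.$$
Hence
$$d_{\rm TV}(\nu_s,\nu'_s)\le\epsilon\quad\text{for all tame }\nu,\nu'.\tag{4}$$

Lemma 2(3) and $y_v\le1/2$ show that removing an element never decreases the $\mu$-probability of a set. Together with (3), they give two sources of tame laws.

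**(T1)** If $T$ is good and $|T|\le r+1$, then $\mu^T\le8^{|T|}\mu$. So $\mu^T$ is tame.

**(T2)** Let $T$ be good with $|T|\le r$, and let $X\sim\mu^T$. Let $E$ be an event of probability at least $n^{-7r}$ on which $X$ contains a fixed set $U$. Then the law of $X\setminus U$ given $E$ is at most $8^rn^{7r}\mu$, so it is tame.

### B. Throughput Proof

**Lemma 3.** *The expected number of transmitting links is at least $\eta|y|/100$.*

The idea is as follows. If $\mathcal G$ had too many edges, a suitable count of their parts would be concentrated after thinning. Conditioning on one more link would lower that count, contrary to (4).

*Proof.* For each edge of $\mathcal G$, choose a *root* $v$ satisfying (2). Fix $v$ and $1\le j\le r$. Let $\mathcal T$ be the family of $j$-sets $T$, not containing $v$, for which $T+v$ is an edge with root $v$. These sets are good. We claim that
$$\sum_{T\in\mathcal T}\mu[T]\le\kappa^{-j}.\tag{5}$$

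Suppose not. Write $t(K)=\sum_{T\in\mathcal T,\,T\supseteq K}\mu[T]$. Among the subsets of members of $\mathcal T$, choose an inclusion-maximal $K$ with
$$t(K)\ge\kappa^{|K|}\mu[K]\,t(\emptyset).$$
The empty set qualifies and no member of $\mathcal T$ does, so $|K|<j$. Thus $K+v$ is good.

Put $\alpha=\mu[K]/t(K)$, which is at most $\kappa^{j-|K|}\le1$. Let $\mathcal A=\{T\setminus K: K\subseteq T\in\mathcal T\}$, and define
$$N_J(X)=\alpha\,\big|\{A\in\mathcal A: J\subseteq A\subseteq X\cup J\}\big|.$$
Then $N_\emptyset\le n^r$ and $\mathbb E_{\mu^K}N_\emptyset=1$. If $J$ is contained in a member of $\mathcal A$, the choice of $K$ gives
$$\mathbb E_{\mu^{K\cup J}}N_J=\frac{\alpha\,t(K\cup J)}{\mu[K\cup J]}\le\kappa^{|J|}.\tag{6}$$
By (2) and the goodness of $K+v$,
$$\mathbb E_{\mu^{K+v}}N_\emptyset<\frac{\theta_{j+1}}{\theta_{|K|+1}}\le1-5\epsilon.\tag{7}$$

Now draw $X\sim\mu^K$. With probability at least $\epsilon n^{-r}$ we have $N_\emptyset(X)\ge1-\epsilon$. For each such $X$, choose $J\subseteq X$ to maximize $(2\kappa)^{-|J|}N_J(X)$. This $J$ lies in a member of $\mathcal A$. Some fixed $J$ is therefore chosen on an event $E$ of probability at least $\epsilon n^{-r}(n+1)^{-r}\ge n^{-7r}$.

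Let $\widetilde N(W)=s^{-(j-|K|-|J|)}N_J(W)$, so that $\mathbb E[\widetilde N(X_s)\mid X]=N_J(X)$ for every $X$. For $X\in E$, group pairs of members of $\mathcal A$ by their intersection and use the maximality of $J$:
$$
\begin{aligned}
\mathbb E[\widetilde N(X_s)^2\mid X]
&\le\alpha\sum_{A\in\mathcal A:\,J\subseteq A\subseteq X}\ \sum_{J'\subseteq A\setminus J}s^{-|J'|}N_{J\cup J'}(X)\\
&\le(1+2\kappa/s)^rN_J(X)^2\ \le\ (1+\epsilon^3)N_J(X)^2.
\end{aligned}
$$
By Chebyshev's inequality, given $E$, we have $\widetilde N(X_s)\ge(1-\epsilon)^2(2\kappa)^{|J|}$ with probability at least $1-\epsilon$.

The function $\widetilde N$ ignores the coordinates in $J$. So (T2) and (4) show that every tame $\nu$ satisfies
$$\mathbb E_\nu N_J=\mathbb E_{\nu_s}\widetilde N\ge(1-2\epsilon)(1-\epsilon)^2(2\kappa)^{|J|}\ge(1-4\epsilon)(2\kappa)^{|J|}.$$
The laws in (6) and (7) are tame by (T1). If $J\ne\emptyset$, we have contradicted (6), because $1-4\epsilon>1/2$. If $J=\emptyset$, we have contradicted (7). This proves (5).

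Candidates appear independently with probabilities $\eta y_v$. By (3) and (5), the expected number that withdraw because of edges of size at least two is at most
$$\eta|y|\sum_{j\ge1}(j+1)(4\eta/\kappa)^j\le\eta|y|/8.$$

A bad singleton has $\mu[\{v\}]<y_v/2$, so its marginal has divergence at least $y_v/8$ from that of $P$. Since $P$ is a product law, these divergences sum to at most $D(\mu\|P)\le|y|/16$. Thus bad singletons carry at most half of $|y|$. The expected number of transmitters is at least $\frac38c\eta|y|\ge\eta|y|/100$. ∎

### C. Feasibility Proof

We need a concentration property of functions whose mean cannot be raised much by adding a few elements. Its proof is in the Appendix.

**Lemma 4.** *Let $X$ be a fixed finite set, and let $g:2^X\to[0,1]$ have mean $b=\mathbb Eg(X_\eta)\ge1/(2n^2)$. Suppose that*
$$\mathbb Eg(X_\eta\cup R)\le(7\beta+2)^{|R|}\,b\quad\text{for all }R\subseteq X.$$
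*Then, with probability at least $0.9$, the set $W=X_s$ satisfies $\mathbb E[g(W_{\eta/s})\mid W]\ge b/2$.*

We now introduce a feasible random set that is used only in the analysis. Let $\Gamma(Y)$ be the result of scanning $Y$ in increasing order and accepting each element that keeps the accepted set good. Note that deleting rejected elements from $Y$ does not change $\Gamma(Y)$. Let
$$X\sim\mu,\qquad I=\Gamma(X_\eta).$$
Then $I\in\mathcal F$. Write $I_{<v}=I\cap\{1,\dots,v-1\}$. Let $\mathcal B_v$ be the family of possible values $A$ of $I_{<v}$ for which $A+v$ is good and yet
$$\Pr(v\in X\mid I_{<v}=A)<cy_v.\tag{8}$$
These are the histories in which $v$ has become unlikely for a reason that $\mathcal G$ does not detect.

**Lemma 5.** *For every $v$, $\Pr(I_{<v}\in\mathcal B_v)\le n^{-2}$.*

To prove this, we take a small set $T$ that best explains the event. Lemma 4 and (4) show that, given $T$, further conditioning on $v\in X$ cannot make the event much rarer. But (8) says that it does.

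*Proof.* Suppose the bound fails. Define
$$f_T(Y)=1\big\{T\subseteq\Gamma(Y\cup T)_{<v}\ \text{ and }\ \Gamma(Y\cup T)_{<v}\in\mathcal B_v\big\}.$$
For a law $\nu$, abbreviate $\nu(f)=\mathbb E_{\nu_\eta}f$. Among sets with $\mu[T]>0$, choose $T$ to maximize $\beta^{-|T|}\mu^T(f_T)$, and let $\gamma=\mu^T(f_T)$. Comparison with the empty set gives $\gamma\ge\beta^{|T|}n^{-2}$, so $|T|\le r$. Since $\gamma>0$, the set $T+v$ is good.

Sum (8), weighted by $\Pr(I_{<v}=A)$, over the sets $A\in\mathcal B_v$ that contain $T$. This gives
$$\eta^{|T|}\mu[T+v]\,\mu^{T+v}(f_T)\le cy_v\,\eta^{|T|}\mu[T]\,\gamma.$$
Goodness gives $\mu[T+v]\ge y_v\mu[T]/4$. Hence
$$\mu^{T+v}(f_T)\le4c\gamma<\gamma/5.\tag{9}$$

We now prove the opposite inequality. Draw $X\sim\mu^T$, and for $U\subseteq X$ put
$$b_X(U)=\mathbb E[f_{T\cup U}(X_\eta)\mid X].$$
With probability at least $\gamma/2$ we have $b_X(\emptyset)\ge\gamma/2$. For each such $X$, choose $U\subseteq X$ to maximize $(7\beta)^{-|U|}b_X(U)$. Then
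$$1\ge b_X(U)\ge(7\beta)^{|U|}\gamma/2\ge\beta^{|T\cup U|}/(2n^2).$$
So $T\cup U$ is good and has at most $r$ elements. Some fixed $U$ is chosen on an event $E$ of probability at least $(2n^2)^{-1}(n+1)^{-r}\ge n^{-7r}$.

Fix $X\in E$, and consider $g=f_{T\cup U}$ on the subsets of $X\setminus U$. Rejected elements do not affect $\Gamma$. Hence, for disjoint $Y,R\subseteq X\setminus U$,
$$g(Y\cup R)\le\sum_{R'\subseteq R}f_{T\cup U\cup R'}(Y).$$
Average over $Y=(X\setminus(U\cup R))_\eta$. The term for $R'$ has mean at most
$$(1-\eta)^{-|R\setminus R'|}b_X(U\cup R')\le2^{|R\setminus R'|}(7\beta)^{|R'|}b_X(U).$$
Summing over $R'$ verifies the hypothesis of Lemma 4. Thus, given $E$, the set $W=(X\setminus U)_s$ satisfies
$$\mathbb E[f_{T\cup U}(W_{\eta/s})\mid W]\ge(7\beta)^{|U|}\gamma/4$$
with probability at least $0.9$.

This inequality is a property of $W$ alone. By (T2) and (4), it holds with probability at least $0.8$ when $W\sim\nu_s$, for any tame $\nu$. Therefore
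$$\nu(f_{T\cup U})\ge(7\beta)^{|U|}\gamma/5\quad\text{for every tame }\nu.\tag{10}$$

First take $\nu=\mu^{T\cup U}$, which is tame by (T1). By the choice of $T$, the left side of (10) is at most $\beta^{|U|}\gamma$. This forces $U=\emptyset$. Now take $\nu=\mu^{T+v}$, which is also tame. Then (10) contradicts (9). ∎

**Lemma 6.** *The set of transmitting links is feasible with probability at least $1-1/n$.*

*Proof.* Let $\lambda_v(A)=\Pr(v\in I\mid I_{<v}=A)$. If $A+v$ is good, this equals $\eta\Pr(v\in X\mid I_{<v}=A)$. Otherwise it is zero. By Lemma 2(3), the probability of $v\in X$ given all other coordinates is at most $y_v$. Hence $\lambda_v(A)\le\eta y_v$.

Take independent uniform variables $u_v\in[0,1]$. Generate $I$ in increasing order, including $v$ when $u_v<\lambda_v(I_{<v})$. Generate the rule from the same variables: $v$ is a candidate when $u_v<\eta y_v$, and passes the coin of Step 3 when $u_v<c\eta y_v$. Both objects have their correct laws, and every element of $I$ is a candidate.

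By Lemma 5, with probability at least $1-1/n$, no $v$ has $I_{<v}\in\mathcal B_v$. On this event, let $v$ be a transmitter. The set $I_{<v}$ is good and $v$ did not withdraw, so $I_{<v}+v$ is good. Hence $\lambda_v(I_{<v})\ge c\eta y_v>u_v$, and $v\in I$. All transmitters therefore lie in the feasible set $I$. ∎

### D. The Capacity Region

**Theorem 1** (*achievability*)**.** *For $n\ge2$ and every integer $1\le r\le\log_2n$, there is an $O(n^{r+2})$-bit scheduler with loss*
$$O\big(n^{4/r}\log^{11}n\big)$$
*for every down-closed family $\mathcal F$ containing the singletons and every product law $\pi$. Its table is constant in time and depends only on $\mathcal F$, $p$ and $a$. It uses $O(rn^{r+1})$ operations per slot.*

*Proof.* By Lemmas 1, 3 and 6, there is $L_0=O(n^{4/r}\log^{10}n)$ with the following property. For every link set $V$, some rule serves at least $m/L_0-1$ links of $V$ per slot in expectation. The term $-1$ accounts for lost slots. Taking $L_0\ge10\ln n$ covers the case $m<10\ln n$.

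Fix weights $w\ge0$, and let $G$ be the largest expected weight served by a rule. We bound the weight served by an unrestricted scheduler by splitting the links into three groups.

*Heavy links,* with $w_v>4G$. For any $0\le z\le p$ with $|z|\le1/2$, consider the rule in which $v$ is a candidate with overall probability $z_v$, all pairs are edges, and $c=1$. It earns at least $w\cdot z/2$. If the heavy links had total probability at least $1/2$, such a rule would earn more than $G$. So their total probability is below $1/2$, and their contribution is at most $\sum_{v\text{ heavy}}w_vp_v\le2G$.

*Light links,* with $w_v\le G/n$. They contribute at most $G$.

*Remaining links.* They fall into $O(\log n)$ classes with weights in $(\omega,2\omega]$, where $\omega\le2G$. For each class, $\omega(m/L_0-1)\le G$. So the class contributes at most $2\omega m\le6L_0G$.

Thus $\max_{a\in\Lambda}w\cdot a\le L_1G$, with $L_1=O(L_0\log n)$. The service vectors of rules form a compact set. By separation, each point of $\Lambda/L_1$ is dominated by the service vector of a mixture of rules. By Carathéodory's theorem, $n+1$ rules suffice.

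It remains to make the table finite. Round all probabilities down to multiples of $\delta$, where $\delta$ is the largest power of two not exceeding $1/(2n(3n+1))$. Leftover mixture weight is left idle. For every state, the decision changes with probability at most $(3n+1)\delta$. So link $v$ loses at most $p_v/(2n)$ in rate.

In each slot, use the rounded mixture with probability $1/2$. Otherwise draw one of $2^{\lceil\log_2n\rceil}$ indices uniformly, and activate that link if it exists and is on. This repays the rounding loss, so the service vector dominates half of the original one.

The table holds $n+1$ hypergraphs of $O(n^{r+1})$ bits each, and $O(n^2)$ numbers of $O(\log n)$ bits each. A slot requires one pass over one hypergraph. Finally, the coins are fresh in each slot. The martingale SLLN and the convergence of the state frequencies show that the offered rates converge w.p.1 to their expectations under $\pi$. ∎

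## V. Converse

The networks below have states that are i.i.d. over time, and deterministic arrivals. The long-run total throughput of a scheduler is then at most that of the best map in its list.

**Theorem 2** (*converse*)**.**

1. *For all sufficiently large $n$ and every integer $1\le r\le\log_2n$, every $n^r$-bit scheduler has loss at least $\frac14n^{1/(6r+9)}$ on some network with independent links.*
2. *Fix $0<\delta<1/2$. For all sufficiently large $n$, every scheduler with at most $2^{n^\delta}/n$ bits has loss at least $\frac18n^{1/2-\delta}$ on some network with correlated links.*

*Proof.* For 1), let each link be on with probability $p=n^{-1/2}$. Put
$$m=\sqrt n,\qquad k=2r+3,\qquad \ell=k+\big\lceil m(8\ln n/m)^{1/k}\big\rceil .$$
Let $\mathcal H$ contain each $k$-set independently with probability $\vartheta=k!/(4m^{k-1})\le1$. Declare a set feasible if it has at most $\ell$ elements or contains no edge of $\mathcal H$.

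Averaged over $\mathcal H$ and $S$, the number of edges inside $S$ is at most $m/4$. Deleting one link from each edge leaves a feasible set. So, with probability at least $1/2$ over $\mathcal H$, the region $\Lambda$ contains a vector of total rate at least $m/2$.

Fix one map of the scheduler. Let $\phi(\mathcal H)$ be the probability that its output has more than $\ell$ elements and is feasible. We bound $\mathbb E\phi^t$ for $t=\lfloor n^{k/2-1}/2\rfloor\ge n^r$.

Run the map on $t$ independent states. From each output of size greater than $\ell$, record the $k$-subsets of its first $\ell$ elements. For all runs to succeed, every output must be that large and every recorded set must be a non-edge.

Before any run, at most $t\binom\ell k$ sets have been recorded, and each lies in the next state with probability $p^k$. By Markov's inequality, except with probability $2tp^k\le1/n$, a large output records at least $\frac12\binom\ell k$ new sets. The choice of $\ell$ gives $\frac\vartheta2\binom\ell k\ge\ln n$. Hence
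$$\mathbb E\phi^t\le\Big(\frac1n+e^{-\frac\vartheta2\binom\ell k}\Big)^t\le(2/n)^t,$$
and $\Pr(\phi\ge8/n)\le4^{-t}$.

There are at most $2^t$ maps. So some $\mathcal H$ has total capacity at least $m/2$, while every map serves at most $\ell+8$ links in expectation. For large $n$ we have $\ell+8\le2mn^{-1/(3k)}$, which proves 1).

For 2), put $k=\lceil\sqrt n\rceil$ and $d=\lceil n^\delta\rceil$. Two random $k$-sets share at least $d$ links with probability at most $4^d/d!$. Hence, for large $n$, there are $2^d$ sets of size $k$ whose pairwise intersections have fewer than $d$ elements. Let $\pi$ be uniform on these sets.

For each of these states $S$, independently choose a uniformly random subset $I(S)\subseteq S$. Declare a set feasible if it has fewer than $d$ elements or lies in some $I(S)$. With probability at least $1/3$, the average of $|I(S)|$, and hence the total capacity, is at least $k/4$.

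An output in state $S$ with at least $d$ elements is feasible only if it lies in $I(S)$. For a fixed map, let $\phi_S$ be the probability of such a feasible output. The variables $\phi_S\in[0,1]$ are independent, with means at most $2^{-d}$. Thus $\mathbb E\exp(\sum_S\phi_S)\le e^2$, and
$$\Pr\Big(\sum_S\phi_S\ge2^d/n\Big)\le e^{2-2^d/n}.$$
A union bound over at most $2^{2^d/n}$ maps tends to zero. So on some network of total capacity at least $k/4$, every map serves at most $d+1\le2n^\delta$ links in expectation. ∎

Part 1) does not depend on the convention that a collision destroys the whole slot. In its network, every link of an infeasible set belongs to a minimal infeasible subset. The bound therefore holds even if only such links fail.

Taking $r=\lceil\ln n/\ln\ln n\rceil$ in Theorem 1 gives, for large $n$, loss $O(\log^{15}n)$ with $n^{O(\log n/\log\log n)}$ bits. By Theorem 2(1), any fixed polylogarithmic loss requires $n^{\Omega(\log n/\log\log n)}$ bits.

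## VI. Conclusion

For independent on/off links, arbitrary interference constraints can be replaced by hypergraphs with small edges. The best worst-case loss with $n^r$ bits is $n^{\Theta(1/r)}$ for fixed $r$, and it becomes polylogarithmic at quasi-polynomial memory. The proof selects a distribution on feasible sets by an entropy minimization, and couples the scheduler's output inside a set drawn from it. The exact constant in the exponent and the best power of the logarithm remain open.

## Appendix: Proof of Lemma 4

Give $2^X$ the law of $X_\eta$, and let $\sigma^2=\eta(1-\eta)$. The products $\chi_U=\prod_{u\in U}\chi_u$ of the functions $\chi_u(Y)=(1_{\{u\in Y\}}-\eta)/\sigma$ form an orthonormal basis. Define
$$\mathsf T_\tau h=\sum_U\tau^{|U|}\hat h(U)\chi_U,\qquad \partial_uh(Y)=h(Y+u)-h(Y-u),\qquad \partial_R=\prod_{u\in R}\partial_u.$$

We first prove a version of the inequality of [16]. Let $\tau=1/(2q)$, and recall that $q>2$. Every function $h$ with values in a Euclidean space satisfies
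$$\mathbb E\|\mathsf T_\tau h\|^q\le\sum_R\sigma^{2|R|}\big(\mathbb E\|\partial_Rh\|^2\big)^{q/2}.\tag{11}$$

For vectors $a$ and $z$, Taylor's theorem gives
$$\|a+z\|^q\le\|a\|^q+q\|a\|^{q-2}\langle a,z\rangle+\tfrac{q^2}2\|z\|^2(\|a\|+\|z\|)^{q-2}.$$
Considering whether or not $\|z\|\le\|a\|/q$, we see that the last factor is at most $e\|a\|^{q-2}+(2q\|z\|)^{q-2}$. Put $z=\tau\chi_ua'$, and use $\mathbb E\chi_u=0$, $\mathbb E\chi_u^2=1$ and $\mathbb E|\chi_u|^q\le\sigma^{2-q}$. This yields
$$\mathbb E\|a+\tau\chi_ua'\|^q\le(\|a\|^2+\|a'\|^2)^{q/2}+\sigma^{2-q}\|a'\|^q.$$

Now write $h=h_0+\chi_uh_1$, where $h_0$ and $h_1=\sigma\partial_uh$ do not depend on coordinate $u$. The last inequality gives
$$\mathbb E\|\mathsf T_\tau h\|^q\le\mathbb E\|\mathsf T_\tau(h_0,h_1)\|^q+\sigma^2\,\mathbb E\|\mathsf T_\tau\partial_uh\|^q.$$
For $u\notin R$ we have $\mathbb E\|\partial_R(h_0,h_1)\|^2=\mathbb E\|\partial_Rh\|^2$. So (11) follows by induction on the number of coordinates.

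Next put $M=7\beta+2$ and $\rho=1/(M+4q)$. Let $\mathcal C$ be the class of functions $h:2^X\to[0,2n^2]$ with $\mathbb Eh(X_\eta\cup R)\le M^{|R|}$ for all $R$. It contains $g/b$. Let
$$N=\sup_{h\in\mathcal C}\|\mathsf T_\rho h\|_2<\infty.$$
We show that $N\le e$.

Let $h\in\mathcal C$. Fixing the coordinates in $R_1$ to be present and those in $R_0$ to be absent turns $h$ into $M^{|R_1|}2^{|R_0|}$ times a member of $\mathcal C$. Hence $\|\mathsf T_\rho\partial_Rh\|_2\le(M+2)^{|R|}N$.

Put $h'=\mathsf T_{\rho/2}h$. Since $\partial_Rh'=(\rho/2)^{|R|}\mathsf T_{\rho/2}\partial_Rh$, we have $\|\partial_Rh'\|_2\le N$. Moreover,
$$\sum_R\sigma^{2|R|}\|\partial_Rh'\|_2^2=\sum_U2^{|U|}(\rho/2)^{2|U|}\hat h(U)^2\le N^2.$$
So (11) gives $\|\mathsf T_\tau h'\|_q\le N$. Using $\rho\le\tau/2$, Hölder's inequality and $\mathbb Eh\le1$, we obtain
$$\|\mathsf T_\rho h\|_2^2\le\langle h,\mathsf T_\tau h'\rangle\le\|h\|_{q/(q-1)}\,N\le(2n^2)^{1/q}N=eN.$$
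Taking the supremum gives $N\le e$.

Finally, take $h=g/b$ and $W=X_s$. The functions $\mathbb E[\chi_U(W_{\eta/s})\mid W]$ are orthogonal, with squared norms at most $(\eta/s)^{|U|}$. Since $\eta/s\le\rho^2/300$, the variable $\mathbb E[h(W_{\eta/s})\mid W]$ has mean $1$ and variance at most
$$\sum_{U\ne\emptyset}(\eta/s)^{|U|}\hat h(U)^2\le\frac{e^2}{300}<\frac1{40}.$$
Chebyshev's inequality completes the proof. ∎
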